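# The iteration exponent of predictor-corrector methods on random semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study semidefinite programs of order $n$ with $m=\lfloor n^\gamma\rfloor$ independent Gaussian constraint matrices, $0<\gamma<2$, for which $X=S=I$ lies on the central path. Put $\kappa=\min\{\gamma/2,(2-\gamma)/10\}$ and fix a small $\eta>0$. With overwhelming probability, a feasible predictor-corrector method using the AHO, H..K..M, dual H..K..M, NT or MTW direction multiplies the duality gap by at most $\epsilon$, for any $\epsilon\ge e^{-n}$, within $n^\eta(n^\kappa+\ln(1/\epsilon))$ Newton steps.

Conversely, dividing the gap by $n$ requires $n^{\kappa-\eta}$ predictor steps, whichever Monteiro-Zhang directions are used. This lower bound is for feasible methods whose predictor steps start near the central path, have a common primal and dual step length of at most one, and each divide the gap by a bounded factor. For $m=n$ the exponent is $1/10$.

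**Key words:** semidefinite programming, search direction, average-case complexity, random matrices.

**AMS Subject classification:** 90C22, 90C51, 60B20.

## 1 Introduction

We ask how many iterations a primal-dual interior-point method needs on a random semidefinite program, and whether the search direction affects the answer. Let $\mathbb S$ be the space of symmetric $n\times n$ matrices, of dimension $N=n(n+1)/2$, with trace inner product $\bullet$. Let $A_1,\dots,A_m$ be independent standard Gaussian vectors in $\mathbb S$. The primal and dual problems are

$$\min\{I\bullet X:\ A_i\bullet X=A_i\bullet I\ \ (1\le i\le m),\ X\succeq0\},$$

$$\max\Big\{\sum_i y_i\,A_i\bullet I:\ \sum_i y_iA_i+S=I,\ S\succeq0\Big\}.$$

This is the semidefinite analogue of a model of Todd [16] for linear programming. Throughout,

$$m=\lfloor n^\gamma\rfloor,\qquad 0<\gamma<2,\qquad \kappa=\min\Big\{\frac\gamma2,\frac{2-\gamma}{10}\Big\},\qquad 0<\eta<\kappa,$$

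with $\gamma$ and $\eta$ fixed. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $o(n^{-a})$ for every $a$.

Todd [17] compared twenty search directions. In his experiments on random problems, the best five all belonged to the Monteiro-Zhang (MZ) family and took similar numbers of iterations. The worst-case bound for this family is $O(\sqrt n\ln(1/\epsilon))$ (Monteiro [13]). With a different barrier, Song and Zhang [15] obtain $\tilde O(\sqrt m)$ iterations. The average-case and smoothed analyses in [1, 3, 8] control the logarithmic factor in such bounds, but leave the power of $n$ unchanged. For linear programming, the heuristic analysis of Mizuno, Todd and Ye [12] suggests that this power should typically disappear. We show that for the problems and methods considered here it does not, and we determine it.

Write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms, and set
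$$\operatorname{prox}(X,S,\mu)=|X^{1/2}SX^{1/2}/\mu-I|.$$
At a strictly feasible pair, the MZ direction with parameter $M\succ0$ and target $\nu$ is the feasible Newton direction for $MXS+SXM=2\nu M$, with $M$ held fixed. A step of length $\lambda$ changes the gap to $(1-\lambda)X\bullet S+\lambda n\nu$ [17, Section 6].

**The algorithm.** Let $t_0$ be the largest power of $1/2$ not exceeding $n^{-2}$. Start with $X=S=I$ and $t=t_0$. While $e^{-t}>\epsilon$, try $\Delta=1,\frac12,\frac14,\dots,t_0$ in turn.

A trial takes up to $\lceil\ln n\rceil$ full steps from the current pair, with target $\nu=e^{-t-\Delta}$. It is abandoned if a step is undefined or loses positive definiteness. As soon as a step gives $\operatorname{prox}(X,S,\nu)\le1/n$, accept the new pair and replace $t$ by $t+\Delta$. Thus the first step of a trial is a predictor and the others are correctors.

Section 3 defines the *regular* members of the MZ family. They include the Alizadeh-Haeberly-Overton (AHO), H..K..M, dual H..K..M, Nesterov-Todd (NT) and MTW directions of [17].

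**Theorem 1.1** *Fix a regular direction. W.o.p., for every $\epsilon\in[e^{-n},1/2]$, the algorithm reaches $X\bullet S\le n\epsilon$ after at most $n^\eta(n^\kappa+\ln(1/\epsilon))$ Newton steps, including those of abandoned trials.*

For the lower bound, a *predictor-corrector method* is any sequence of strictly feasible pairs, starting at $(I,I)$, that obeys two rules. Here $\mu=X\bullet S/n$.

- Each step follows an MZ direction with target $\nu\in[0,\mu]$ and a common primal and dual step length in $[0,1]$. The matrix $M$ may depend arbitrarily on the data and the history.
- Steps with $\nu<\mu$, called predictor steps, are taken only when $\operatorname{prox}(X,S,\mu)\le1/10$.

**Theorem 1.2** *W.o.p. the following holds for all predictor-corrector methods. A predictor step taken when*
$$n^{-\eta}\sqrt m/n\le\mu\le n^{-\eta/2}\sqrt m/n$$
*removes at most a fraction $n^{\eta-\kappa}$ of the gap. Consequently, if no step divides the gap by more than a fixed constant, then at least $n^{\kappa-\eta}$ predictor steps are needed to reach $\mu\le1/n$.*

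The last hypothesis holds for the algorithm above. It also holds for any rule that goes at most a fixed fraction, less than one, of the way to the boundary. Hence the five directions named above all attain the optimal exponent in this class. The exponent is $1/10$ for $m=n$, and its largest value is $1/6$, at $\gamma=1/3$.

Sections 2 and 3 contain preliminaries and deterministic estimates for the MZ family. Section 4 finds the distribution of a central point, and Section 5 describes its spectrum. Section 6 studies the projection that occurs in the Newton equations. The main difficulty there is that the matrices being projected depend on the random constraints themselves. Section 7 proves the theorems.

The use of the coarea formula follows the Shub-Smale tradition [6]; see [7] for integral geometry applied to central paths. Amelunxen and Bürgisser [2] related optimal solutions of random semidefinite programs to Gaussian matrix integrals. For $m=n$, our analysis involves about $n^{2/5}$ dominant eigenvalues of $X$. That scale was found for vector spin glasses by Hastings [10] and Aspelmeier and Moore [4]; see also the recent preprint [20] on optimal ranks. We do not use these results on rank.

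## 2 The central path and preliminaries

We assume that $n$ is large, and put $\theta=m/N$ and $\psi=(\ln n)^{\ln\ln n}=n^{o(1)}$. For scalars, $x\lesssim y$ means $x\le Cy$, and $x\prec y$ means $x\le\psi^Cy$. The two-sided versions are $\asymp$ and $\approx$ respectively. Constants depend only on $\gamma$, $\eta$ and the direction. All estimates are uniform in $\mu$.

We use the following known facts.

**(F1) Rigidity** [9]. Let $g_1\ge\dots\ge g_n$ be the eigenvalues of a centered Gaussian element of $\mathbb S$ with covariance $n/N$ times the identity. Let $\bar g_i$ have mass $i/n$ to its right under the semicircle law on $[-2,2]$. W.o.p., $|g_i-\bar g_i|\prec n^{-2/3}$ for all $i$.

**(F2) Gaussian matrices** [19]. Let $G$ be a standard Gaussian matrix with $m-1$ rows. For a fixed linear map $\mathcal C$, w.o.p.
$$\big|\,|\mathcal CG^Ty|-|\mathcal C||y|\,\big|\lesssim\sqrt m\,\|\mathcal C\|\,|y|\quad\text{for all }y.$$
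On a fixed subspace of dimension $o(m)$, w.o.p. $|GY|\asymp\sqrt m\,|Y|$ for all $Y$.

**(F3) Concentration.** A real 1-Lipschitz function of a standard Gaussian vector is w.o.p. within $\ln n$ of its mean. For a locally Lipschitz matrix function $F$ whose derivative has polynomial growth, Pisier's inequality [14] states that
$$\mathbb E\|F(G)-\mathbb EF\|^q\le(\pi/2)^q\,\mathbb E\|dF(G)[G']\|^q\qquad(q\ge1),$$
where $G'$ is an independent copy of $G$. A centered Gaussian $Y\in\mathbb S$ satisfies $(\mathbb E\|Y\|^q)^{1/q}\lesssim\sqrt{q+\ln n}\,\|\mathbb EY^2\|^{1/2}$ [18].

Let $\mathcal R=\operatorname{span}\{A_i\}$. The central point with parameter $\mu=e^{-t}$ is the positive definite solution of
$$X_\mu-I\in\mathcal R^\perp,\qquad S_\mu-I\in\mathcal R,\qquad X_\mu S_\mu=\mu I.$$
The *coordinates at $\mu$* of a pair $(X,S)$ are the matrices $U,V$ given by
$$I+U=X_\mu^{-1/2}XX_\mu^{-1/2},\qquad I+V=\mu^{-1}X_\mu^{1/2}SX_\mu^{1/2}.$$
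Let $\Pi$ be the orthogonal projection onto $X_\mu^{1/2}\mathcal RX_\mu^{1/2}$. The linear constraints say that $\Pi U=0$ and $\Pi V=V$.

**Lemma 2.1** *If $(X,S)$ is strictly feasible and $\operatorname{prox}(X,S,\mu)\le r<1$, then $|U|,|V|\le r/(1-r)^2$.*

**Proof:** Put $Y=I+U$, and write $I+V=Y^{-1/2}(I+R)Y^{-1/2}$ with $|R|\le r$. Let $q=|Y^{1/2}-Y^{-1/2}|$, so that $\|Y^{\pm1/2}\|\le1+q$. The equation $U\bullet V=0$ gives $q^2=(I-Y^{-1})\bullet R\le q(1+q)r$. Hence $q\le r/(1-r)$, and $|U|\le q(1+q)$. The argument for $V$ is symmetric. □

Orthogonality gives $\operatorname{tr}X_\mu+\operatorname{tr}S_\mu=n(1+\mu)$. Both traces are nondecreasing in $\mu$, because the two objective values are monotone along the central path. Define
$$f(t)=\frac{\operatorname{tr}S_\mu^{-1}}n-1=\frac{n-\operatorname{tr}S_\mu}{n\mu},\qquad \phi(t)=\min\{1,|f(t)-1|\}.$$

**Lemma 2.2** *W.o.p., $|X_\mu-I|$ and $|S_\mu-I|$ lie in $[n^{-4},3n]$ for all $t\ge t_0$, and there is a $t_c$ such that $\phi(t)\ge\frac12\min\{1,|t-t_c|\}$ for all $t\ge0$.*

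**Proof:** The upper bounds follow from the trace identity. Take $t=t_0$ and $\delta=1-\mu$, and use coordinates at 1. Then $U+V=-\delta I-UV$, and Lemma 2.1 gives $|UV|\lesssim\delta^2n$. Therefore
$$-\operatorname{tr}V=\delta|\Pi I|^2+O(\delta^2n|\Pi I|).$$
W.o.p. $|\Pi I|^2\ge n\theta/2\ge1/n$, so $n-\operatorname{tr}S_\mu\gtrsim n^{-3}$. The same argument applies to $X_\mu$, and monotonicity extends both bounds to $t\ge t_0$.

Finally, $f(0)=0$, and $e^{-t}f(t)$ is nondecreasing and eventually positive. Choose $t_c$ with $f(t_c)=1$. □

## 3 The Monteiro-Zhang family

Let $d(X,X')=|\ln(X^{-1/2}X'X^{-1/2})|$ be the Riemannian distance between positive definite matrices. It is invariant under congruence and inversion. We call a rule $M(X,S)$ *regular* if it commutes with orthogonal similarities and
$$d(M(X,S),M(X',S'))\le C\,\big(d(X,X')+d(S,S')\big),$$
with $C$ independent of $n$.

The rules $I$, $S$ and $X^{-1}$ are regular. They give the AHO, H..K..M and dual H..K..M directions. The geometric mean $\#$ of two regular rules is regular, by convexity of $d$ [5, Chapter 6]. This covers the NT rule $W^{-1}=X^{-1}\#S$, and also $M=X^{-1}\#W^{-1}$.

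The last rule gives the MTW direction. Indeed, in the notation of [17], both directions solve $\Delta X+\mathcal K\Delta S=\mathcal K(\nu X^{-1}-S)$. For MTW, $\mathcal K=(XM\odot I)(S\odot M)^{-1}$, and for the MZ direction $\mathcal K$ is the adjoint of this operator. The two agree by [17, Lemma 6.1].

For a square matrix $K$, let $\mathcal T_MK$ be the symmetric solution $Y$ of $MY+YM=MK+K^TM$. In coordinates at $\mu$, a full step from $(U,V)$ with target $(1-\delta)\mu$ ends at a pair $(U^+,V^+)$ satisfying the linear constraints and

$$U^++V^+=-\delta I+Q,\qquad Q=Q(U,V,U^+,V^+):=\mathcal T_{\hat M}(UV-U^+V-UV^+),\tag{1}$$

where $\hat M=X_\mu^{1/2}MX_\mu^{1/2}$.

**Lemma 3.1** *For all $M,M'\succ0$,*
$$|\mathcal T_MK|\le\sqrt2|K|,\qquad\|\mathcal T_MK\|\lesssim\|K\|\ln n,\qquad|\mathcal T_MK-\mathcal T_{M'}K|\le\|K\|\,d(M,M').$$

**Proof:** Take $M$ diagonal, with ordered entries $m_i$. Let $K_s$ and $K_a$ be the symmetric and skew parts of $K$. Then
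$$(\mathcal T_MK)_{ij}=(K_s)_{ij}+\frac{m_i-m_j}{m_i+m_j}(K_a)_{ij},\tag{2}$$
which gives the first bound.

The matrices with entries $c_{ij}=2\sqrt{m_im_j}/(m_i+m_j)$ and $c'_{ij}=\min(m_i,m_j)/\sqrt{m_im_j}$ are positive semidefinite with unit diagonal. Entrywise multiplication by either is therefore a contraction for $\|\cdot\|$. The multiplier in (2) is $\pm(1-c_{ij}c'_{ij})$, with opposite signs on the two sides of the diagonal. Triangular truncation has norm $O(\ln n)$ [11], so the second bound follows.

Finally, vary $M$ with velocity $M^{1/2}EM^{1/2}$. Differentiating the defining equation gives $\dot Y_{ij}=\frac12c_{ij}(EL+L^TE)_{ij}$, where $L_{ij}=c_{ij}(K_a)_{ij}$. Thus $|\dot Y|\le|E|\|K\|$. Integrate along a geodesic. □

For a regular rule, Lemma 3.1 yields

$$|Q-\bar Q|\lesssim s\big(|U-\bar U|+|V-\bar V|+|U^+-\bar U^+|+|V^+-\bar V^+|\big),\tag{3}$$

where $\bar Q=Q(\bar U,\bar V,\bar U^+,\bar V^+)$. This holds whenever $U$, $V$ and the four barred matrices have operator norm at most $s\le1/2$. No bound on $U^+$ or $V^+$ is required.

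The next result does not need regularity.

**Proposition 3.2** *Let $(X,S)$ be strictly feasible with $|U|,|V|\le1/8$. Suppose that an MZ step with target $(1-\delta)\mu$, $\delta\ge0$, and length $\lambda\in[0,1]$ preserves positive semidefiniteness. Then $\lambda\delta\le3/\|\Pi I\|$.*

**Proof:** Let $\omega=\max\{\|\Pi I\|,\|I-\Pi I\|\}$. One of the two matrices $\Pi I$, $I-\Pi I$ has $+\omega$ as an eigenvalue. By (1), $V^+$ and $U^+$ are within $|Q|$ of $-\delta\Pi I$ and $-\delta(I-\Pi I)$. Hence
$$|Q|\le\tfrac{\sqrt2}8\big(\tfrac18+2\delta\omega+2|Q|\big),\quad\text{so that}\quad|Q|\le0.04+0.55\,\delta\omega.$$
After the step, one of the scaled matrices has an eigenvalue at most $9/8-0.45\lambda\delta\omega$. This number must be nonnegative. □

## 4 The distribution of a central point

Fix $t\ge t_0$. Let $\alpha$ and $\beta$ be the smallest integer powers of $1+1/N$ for which
$$D=\alpha(X_\mu-I),\qquad B=\beta(S_\mu-I)$$
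satisfy $|D|^2\ge n\theta$ and $|B|^2\ge n(1-\theta)$. Put
$$\rho=\sqrt{\alpha\beta\mu},\qquad\tau=\beta-\alpha,\qquad Z=\alpha X_\mu-\beta S_\mu,\qquad\Gamma=D-B=Z+\tau I.$$
Let $g_i$, $z_i$ and $h_i$ be the eigenvalues of $\Gamma$, $Z$ and $\alpha X_\mu/\rho$, in decreasing order. Then
$$z_i=g_i-\tau=\rho(h_i-1/h_i).$$
In a common eigenbasis, let $\mathcal H$ multiply the $(i,j)$ entry by $\sqrt{h_ih_j}$, and let $\mathcal J=\mathcal H^2(\mathrm{Id}+\mathcal H^2)^{-1}$. Note that $\Pi$ projects onto $\mathcal H\mathcal R$.

We call $X_\mu$ *typical* if $|g_i-\bar g_i|\prec n^{-2/3}$ for all $i$, with a fixed constant larger than that in (F1), and $m/2\le\operatorname{tr}\mathcal J\le2m$.

**Proposition 4.1** *(a) W.o.p., $X_\mu$ is typical.*

*(b) Conditionally on $X_\mu$, the law of $\mathcal R$ has a density of $L^2$ norm at most $m$ with respect to the uniform law on $\{\mathcal R: B\in\mathcal R,\ D\perp\mathcal R\}$.*

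**Proof:** First regard $\alpha$ and $\beta$ as arbitrary constants, and put $m'=N-m$. Since $\alpha X_\mu=\frac12\big(Z+(Z^2+4\rho^2I)^{1/2}\big)$, both $D$ and $B$ are smooth functions of $Z$. Their derivatives are $\mathcal J$ and $\mathcal J-\mathrm{Id}$. The function
$$q(Z)=D\bullet B=\alpha\beta\big(n(1+\mu)-\operatorname{tr}X_\mu-\operatorname{tr}S_\mu\big)$$
is concave. The map $\mathcal R\mapsto Z$ takes the Grassmannian into the hypersurface $q=0$. Its fibers are the sets in (b), which are Grassmannians of $(m-1)$-planes in dimension $N-2$. We may ignore the null set where $D$ or $B$ vanishes.

*The normal Jacobian.* Let $\mathcal P$ be the projection onto $\mathcal R$. The equation defining $Z$ is $\mathcal PD-(\mathrm{Id}-\mathcal P)B=0$. Its derivative in $Z$ is $\mathcal L=\mathcal P\mathcal J+(\mathrm{Id}-\mathcal P)(\mathrm{Id}-\mathcal J)$, with determinant
$$J=\det(\mathrm{Id}-\mathcal J)\det(\mathcal P\mathcal H^2|_{\mathcal R})>0.$$
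A tangent vector to the Grassmannian is a map $\mathcal K:\mathcal R^\perp\to\mathcal R$, and it gives $\mathcal L\dot Z=\mathcal KD+\mathcal K^TB$.

The map $\mathcal K\mapsto\mathcal KD+\mathcal K^TB$ has range $\Gamma^\perp$. Its nonzero singular values are $|D|$, $|B|$ and $|\Gamma|$, with multiplicities $m-1$, $m'-1$ and 1. Also $\mathcal L^T\Gamma=-\nabla q$, so $\mathcal L$ maps $(\nabla q)^\perp$ onto $\Gamma^\perp$ with Jacobian $J|\Gamma|/|\nabla q|$. The normal Jacobian of $\mathcal R\mapsto Z$ is therefore $|D|^{m-1}|B|^{m'-1}|\nabla q|/J$.

Let $\mathbb E_Z$ denote the uniform average over a fiber, and let $o_j$ be the area of the unit sphere in $\mathbb R^j$. For $\Phi\ge0$, the coarea formula gives

$$\mathbb E\,\Phi(\mathcal R)=\frac{o_mo_{m'}}{o_No_{N-1}}\int_{q=0}\frac{\mathbb E_Z[\Phi J]}{|D|^{m-1}|B|^{m'-1}|\nabla q|}\,d\mathrm{area}(Z).\tag{4}$$

*Part (b).* The conditional density is $J/\mathbb E_ZJ$. Take a Schur complement with respect to $B$, diagonalize it, and apply the Cauchy-Binet formula. This writes $J$ as a nonnegative combination of squared Plücker coordinates of a uniform $(m-1)$-plane.

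Each squared coordinate, multiplied by an independent Wishart determinant, is the squared determinant of a standard Gaussian matrix of order $m-1$. The ratio of its second moment to its squared mean is thus at most $\prod_{j<m}(j+2)/j\le m^2$. The triangle inequality in $L^2$ proves (b).

*Part (a).* Complete $D/|D|$ and $B/|B|$ to a uniformly random orthonormal basis. Sum the principal $m\times m$ minors of $\mathcal H^2$ that include $B$ and exclude $D$, and compare with the sum of all such principal minors. This gives
$$\binom{N-2}{m-1}\mathbb E_ZJ\le\pi(Z).$$
Here $\pi(Z)$ is the probability that independent Bernoulli variables, whose means are the eigenvalues of $\mathcal J$, sum to $m$.

Now restrict (4) to those $Z$ for which $\alpha$ and $\beta$ are the values specified before the proposition. There $|\Gamma|^2=n(1+O(1/N))$. The eigenvalues of $\nabla q$ are $\alpha\beta(s_i-x_i)/(\alpha x_i+\beta s_i)$, where $x_i,s_i$ are those of $X_\mu,S_\mu$. Since $x_i+s_i\le2n$ and $|X_\mu-S_\mu|^2=|D|^2/\alpha^2+|B|^2/\beta^2$, we get $|\nabla q|\ge n^{-2}$.

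Up to powers of $n$, Stirling's formula gives $o_j=(2\pi e/j)^{j/2}$ and $\binom{N-2}{m-1}=N^Nm^{-m}(m')^{-m'}$. The surface density of $Z$ is therefore at most
$$n^C(2\pi e\,n/N)^{-N/2}\,\pi(Z).$$
The middle factor is, up to a constant, the Gaussian density of (F1) at any point within $n^{-3}$ of $\Gamma$.

Thicken the hypersurface by moving a distance up to $n^{-3}$ along its outward normals. By convexity this map is injective and has Jacobian at least one. So a set of values of $\Gamma$ has probability at most $n^{C+4}\sup\pi$ times the Gaussian measure of its $n^{-3}$-neighborhood, the supremum being taken over that set.

Failure of rigidity is now excluded by (F1). If $\operatorname{tr}\mathcal J\notin[m/2,2m]$, then Chernoff's bound gives $\pi(Z)\le e^{-cm}$. By Lemma 2.2, it suffices to sum over polynomially many pairs $(\alpha,\beta)$. □

## 5 The spectrum of a typical central point

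This section is deterministic, and $X_\mu$ is assumed typical. Define
$$\ell=|z_1|+\rho,\qquad\ell'=\min(1,\ell),\qquad k=1+n\ell'^{3/2},$$
$$p_i=\min(1,h_i),\qquad p=p_1,\qquad u=p^2\ell',\qquad\Lambda=1+\frac{n\rho}{\tau pk}.$$
Roughly, $k$ counts the eigenvalues of $X_\mu$ comparable to the largest, and $1/\Lambda$ will be the attainable step. Let $\mathcal W$ multiply the $(i,j)$ entry by $w_{ij}=\min(1,\sqrt{h_ih_j})$.

Put $e_i=g_1-g_i$ and $\chi_i=\min(1,\ell/e_i)$. Since $2-\bar g_i\asymp(i/n)^{2/3}$, rigidity gives $\#\{i:e_i\le x\}\approx1+n\min(1,x)^{3/2}$ for all $x\ge0$. Summing over dyadic ranges, we obtain

$$\#\{i:e_i\le\ell/2\}\approx\sum\chi_i^2\approx k,\qquad\sum\chi_i\prec1+n\ell'.\tag{5}$$

**Lemma 5.1** *The following hold.*

*(a) $\tau\ge1$, $\ \rho\lesssim\sqrt\theta\,\tau$, $\ \Lambda\lesssim n$, $\ knu\prec m\prec knu+(n\rho/\tau)^2$, and $u\prec\theta^{2/5}$.*

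*(b) $\sum_{ij}w_{ij}^2\asymp m$, $\ \sum_{ij}w_{ij}^4=o(m)$, and $\max_i\sum_jw_{ij}^2\prec m/k$.*

*(c) $\sum p_i^2\approx p^2k$, $\ \sum p_i^2=o(\sqrt m)$, and $\sum p_i\prec pk\Lambda$.*

*(d) $\|B+\Gamma\|=\|D\|\lesssim\sqrt\theta+u=o(1)$, and $|\mathcal WB|^2\approx p^2k$.*

*(e) If $\tau>3$, then $\Lambda\lesssim1$ and $\mu\gtrsim\sqrt\theta$. If $\tau\le3$, then $\alpha\asymp\sqrt\theta$ and $\rho^2\asymp\mu\sqrt\theta$.*

**Proof:** The bound on $\operatorname{tr}\mathcal J$ gives $\sum w_{ij}^2\asymp m$. For $j=\lceil n/10\rceil$ it forces $h_j\lesssim\sqrt\theta$. Since $g_j>1$, it follows that $\tau>1$ and $\rho\lesssim\sqrt\theta\,\tau$.

We have $h_i\asymp(z_i+\rho)/\rho$ if $z_i\ge0$, and $h_i\asymp\rho/(|z_i|+\rho)$ otherwise. Also $\ell/\tau\asymp\ell'$. Consequently
$$h_i\gtrsim\rho/\tau,\qquad h_1\asymp p^2\ell/\rho,\qquad h_1\rho/\tau\asymp u,\qquad\rho/\ell\lesssim p,$$
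$$h_i\asymp h_1\ \text{ if }e_i\le\ell/2,\qquad h_i\le2\rho/e_i\ \text{ if }e_i\ge2\ell.$$
In particular $\Lambda\lesssim n$, $\ p_i\lesssim p\chi_i$, and $w_{1i}^2\lesssim p^2\chi_i$. Together with (5), these estimates give the first and third claims in (c).

The largest row sum is $r_1=\sum_jw_{1j}^2$, and $nu\lesssim r_1\prec p^2(1+n\ell')$. Every row with $e_i\le\ell/2$ has sum comparable to $r_1$. Thus $kr_1\prec m$, and $knu\prec m$. As $k\ge nu^{3/2}$, we get $u\prec\theta^{2/5}$.

In the other direction, separating the indices with $e_i<2\ell$ gives
$$m\prec kr_1+\Big(\sum_{e_i\ge2\ell}h_i\Big)^2\prec1+knu+(n\rho/\tau)^2.$$
The term 1 can be dropped because $m$ grows as a power of $n$. This proves (a).

For $i\le j$ we have $w_{ij}^2\lesssim p_i\,p\chi_j$, as one checks separately for $h_i\ge1$ and $h_i<1$. Hence
$$\sum w_{ij}^4\prec p^4k^2\lesssim1+knu^{3/2}\prec1+m\theta^{1/5}.$$
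This proves (b). Since $w_{ij}^2\ge p_ip_j$, it also completes (c).

The eigenvalues $\rho h_i-\alpha$ of $D$ have root mean square $\asymp\sqrt\theta$, and they lie in an interval of length $O(u)$. For $\tau\le3$, the latter holds because $\rho h_1\asymp u$. For $\tau>3$, it holds because $d(\rho h)/dz\le h_1^2\asymp u$ on the spectrum. This bounds $\|D\|$. It follows that $\|B\|\le3$, and that the eigenvalues of $B$ with $i\le n/10$ have absolute value at least $1/2$. The $p_i$ are decreasing, so $|\mathcal WB|^2\asymp\sum p_i^2$. This proves (d).

If $\tau>3$, then $k\asymp n$ and all $h_i\asymp\rho/\tau\asymp\sqrt\theta$, so $\Lambda\lesssim1$. Also $\alpha\le\rho h_1+\|D\|\lesssim\sqrt\theta\,\tau$ and $\beta\asymp\tau$. Therefore $\mu=\rho^2/(\alpha\beta)\gtrsim\sqrt\theta$.

If $\tau\le3$, then $|\alpha X_\mu|^2=\rho^2\sum h_i^2\prec ku^2\prec n\theta^{7/5}$. Comparing with $|D|^2\asymp n\theta$ gives $\alpha\asymp\sqrt\theta$, and then $\beta\asymp1$. □

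Put $k_*=\max\{1,m^{3/5}n^{-1/5}\}$. The exponent in our theorems comes from
$$\sqrt m/k_*\asymp n^\kappa.$$

**Proposition 5.2** *(a) $\phi(t)\,\Lambda\prec1+n^\kappa\min\{1,\sqrt{n\mu}\}$.*

*(b) If $n^{-\eta}\le\mu n/\sqrt m\le2n^{-\eta/2}$, then $p=1$, $\ \ell\asymp u$, $\ \tau=2+o(1)$, $\ knu\approx m$, and*
$$\Lambda\asymp n\rho/k\succ n^{\kappa-\eta/2}.$$

**Proof:** By Lemma 5.1(e) we may assume that $\tau\le3$, so that $\ell\asymp\ell'$. We first show that

$$|f(t)-1|\prec\frac{kh_1}{n\rho}+\sqrt\theta.\tag{6}$$

We have $f+1=(\beta/n)\sum h_i/\rho$. If $e_i\ge2\ell$, then $\rho/h_i=e_i+O(\ell)$ and $\rho/h_i\ge e_i/2$. Since $h_1/\rho\gtrsim1/\ell$, it follows for all $i$ that
$$|h_i/\rho-1/(\ell+e_i)|\lesssim\chi_i^2h_1/\rho.$$

Let $\ell_1=\ell+\psi^Cn^{-2/3}$ with $C$ large. By rigidity, replacing $1/(\ell+e_i)$ by $1/(\ell_1+2-\bar g_i)$ costs $O\big(\ell_1^2\ell^{-1}(\ell_1+e_i)^{-2}\big)$. These errors sum to $\prec k/\ell$. The Stieltjes transform of the semicircle law gives
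$$\sum_i(\ell_1+2-\bar g_i)^{-1}=n+O(n\sqrt{\ell_1}+1/\ell_1),$$
and this error is also $\prec k/\ell$. Finally, $\beta=g_1-z_1+\alpha$ gives $|\beta-2|\prec n^{-2/3}+\ell+\sqrt\theta$, and $n^{-2/3}+\ell\lesssim k/(n\ell)$. This proves (6). If $\rho^2\succ\theta$, then the last term of (6) can be omitted, since $\rho\le\ell$.

*Suppose that $z_1<0$.* Then $knu\asymp kn\rho^2/\ell\lesssim n\rho+n^2\rho^2$, so Lemma 5.1(a) forces $\rho^2\succ\theta$. Thus $\phi\prec k/(n\ell)$, while $\Lambda\asymp1+n\ell/k$. Hence $\phi\Lambda\prec1$.

*Suppose that $z_1\ge0$.* Then $p=1$ and $u\asymp\ell$. If $kn\ell\ge n^2\rho^2$, Lemma 5.1(a) gives $kn\ell\succ m$. Otherwise it gives $\rho^2\succ\theta$, and then (6) gives $\phi\prec k\ell/(n\rho^2)\prec kn\ell/m$. In both cases $kn\ell\succ m\phi$.

Since $\ell\lesssim(k/n)^{2/3}$ and $k\ge1$, we conclude that $k\succ\phi k_*$. Also $n\rho\lesssim\sqrt m\min\{1,\sqrt{n\mu}\}$ by Lemma 5.1(a),(e). This proves (a).

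In the range of (b), Lemma 5.1(e) gives $n^{-\eta/2}\lesssim n\rho/\sqrt m\lesssim n^{-\eta/4}$. This excludes $z_1<0$ and forces $knu\approx m$. Since $\ell\asymp u=o(1)$, we have $\tau=2+o(1)$. If $k>2$, then $\ell\asymp(k/n)^{2/3}$. Hence $k\prec k_*$ in every case, and (b) follows. □

## 6 Properties of the scaled projection

Fix a typical $X_\mu$ and choose a basis in which it is diagonal. In this section $\mathcal R$ has the uniform law of Proposition 4.1(b). By that proposition and the Cauchy-Schwarz inequality, anything proved w.o.p. here also holds w.o.p. in the original model.

We may take $\mathcal R$ to be spanned by $B$ and the rows of an $(m-1)\times N$ matrix $G$, which is standard Gaussian subject to $GD=0$. Let $\hat G$ be $G$ with the additional row $\sqrt m\,B/|\mathcal WB|$. The range of $\Pi$ then consists of the matrices $\mathcal H\hat G^T\hat y$, where $\hat y=(y_0,y)$.

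Call the coordinate $(i,j)$ *heavy* if $h_ih_j>1$, and *light* otherwise. Subscripts $H$ and $L$ denote the corresponding parts of a matrix. Put $E=\mathcal HI_L$, so that $I=I_H+\mathcal H^{-1}E$. By Lemma 5.1(c), $|I_H|,|E|\prec p\sqrt k$.

**Lemma 6.1** *W.o.p. the following hold:*

$$|\mathcal W\hat G^T\hat y|\gtrsim\sqrt m\,|\hat y|\quad\text{for all }\hat y,\tag{7}$$

$$|\mathcal HU|\lesssim p|U|\quad\text{whenever }G\mathcal HU=0,\tag{8}$$

$$|\hat GE|\prec\Lambda\sqrt{km},\qquad|\Pi I|\prec\Lambda\sqrt k,\qquad|\mathcal H(I-\Pi I)|\prec p\Lambda\sqrt k.\tag{9}$$

By duality, (8) says that every matrix $\mathcal HF$ is within $O(p|F|)$ of the range of $\mathcal HG^T$.

**Proof:** The off-diagonal columns of $G$ are independent and standard. By Lemma 5.1(b),(c), for any fixed $c>0$ the off-diagonal coordinates with $w_{ij}\le c$ carry all but $o(m)$ of $\sum w_{ij}^2$. Applying (F2) to these coordinates, with $c$ small, gives $|\mathcal W\hat G^T\hat y|\gtrsim\sqrt m|y|$. Pairing with the unit vector $\mathcal WB/|\mathcal WB|$ gives the further lower bound $\sqrt m(|y_0|-C|y|)$. Together these prove (7).

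If $p<1$, then (8) follows from $\|\mathcal H\|=p$. Let $p=1$. There are $o(m)$ heavy coordinates. The number of heavy diagonal coordinates is both $o(n)$ and $\prec k$, so Lemma 5.1(a),(d) gives $|D_H|=o(|D|)$. Hence (F2) yields $|GY_H|\gtrsim\sqrt m|Y_H|$ for all $Y$. It also yields $\|G\mathcal W\|\lesssim\sqrt m$.

For $Y=\mathcal HU$ in the kernel of $G$, we have $Y_L=\mathcal WU_L$ and $GY_H=-G\mathcal WU_L$. Both parts of $Y$ are therefore $O(|U|)$, which proves (8).

Next, $|\hat GE|\lesssim\sqrt m\,\big(\sum p_i/|\mathcal WB|+|E|\big)\prec\Lambda\sqrt{km}$. For $Y=\mathcal H\hat G^T\hat y$ we have

$$\operatorname{tr}Y=I_H\bullet Y+(\hat GE)^T\hat y.\tag{10}$$

By (7), $|\operatorname{tr}Y|\prec\Lambda\sqrt k\,|Y|$, and this bounds $|\Pi I|$.

Finally, let $|F|=1$ and write $(\mathrm{Id}-\Pi)\mathcal HF=\mathcal H(F-\hat G^T\hat y)$. This matrix has norm $O(p)$ by (8), so (7) gives $|\hat y|\lesssim p/\sqrt m$. Its trace is $F\bullet\mathcal H(I-\Pi I)$. In absolute value the trace is at most $Cp|I_H|+|E|+|\hat GE||\hat y|\prec p\Lambda\sqrt k$. □

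**Tame matrices.** We now describe a class of functions of $G$ on which $\Pi$ acts boundedly in the operator norm.

A *sign change* conjugates every row of $G$ by the same diagonal matrix with entries $\pm1$. It preserves the law of $G$. Let $\sigma_i$ be the reflection of $\mathbb S$ that negates the $(i,i)$ entry. Put $\vartheta=p\sqrt{k/m}\prec1$ and
$$\operatorname{dist}(G,G')=\min\Big\{\vartheta\|\hat G-\hat G'\|,\ 1+\vartheta\min_i\|\hat G\sigma_i-\hat G'\|\Big\}.$$

Consider a square-matrix function $F(G)$, defined on a sign-invariant event $\Omega$ of overwhelming probability and commuting with sign changes. We call $F$ *$\xi$-tame* if, for all $G,G'\in\Omega$,
$$\|F(G)\|\prec\xi,\qquad|F(G)|\prec\xi\sqrt k,\qquad|F(G)-F(G')|\prec\xi\operatorname{dist}(G,G').$$
We call $F$ *$\xi$-admissible* if $F-cI$ is $\xi$-tame for some constant $c$ with $|c|\le\xi/\Lambda$.

**Proposition 6.2** *If $F$ is symmetric and $\xi$-admissible, then $\Pi F$ is $\xi$-tame.*

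**Proof:** Intersect $\Omega$ with the event of Lemma 6.1. Write $V=\Pi F=\mathcal H\hat G^T\hat y$ and $U=F-V$. Then
$$|V|\prec\xi\sqrt k,\qquad|\mathcal HU|\prec p\xi\sqrt k,\qquad|\hat y|\prec\xi\sqrt{k/m}.$$

*Comparing two instances.* Let primes refer to $G'\in\Omega$. We have
$$\Pi'F-V=\Pi'U-(\mathrm{Id}-\Pi')\mathcal H(\hat G-\hat G')^T\hat y.$$
Since $\hat G\mathcal HU=0$, (7) bounds the first term by $C\|\hat G-\hat G'\||\mathcal HU|/\sqrt m$. By (8), the second is at most $Cp\|\hat G-\hat G'\||\hat y|$. Adding $|F'-F|$, we get

$$|V'-V|\prec\xi\vartheta\|\hat G-\hat G'\|.\tag{11}$$

The reflection $\sigma_i$ commutes with $\mathcal H$, so $\sigma_iU+\sigma_iV$ is the orthogonal splitting of $\sigma_iF$ belonging to $\hat G\sigma_i$. The same calculation, together with $|F'-\sigma_iF|\le|F'-F|+2|F_{ii}|$, gives

$$|V'-\sigma_iV|\prec\xi\big(1+\vartheta\|\hat G\sigma_i-\hat G'\|\big).\tag{12}$$

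Moreover,
$$\mathcal W\hat G^T(\hat y-\hat y')=\mathcal W\mathcal H^{-1}(V-V')+\mathcal W(\hat G'-\hat G)^T\hat y'.$$
By (7) and (11), $y$ is therefore Lipschitz on $\Omega$, with constant $\prec\xi\vartheta/\sqrt m$.

Use Kirszbraun's theorem to extend $V$ and $y$ to all $G$, preserving their Euclidean Lipschitz constants. Project $y$ onto a ball, so that its bound is also preserved. Then average over sign changes, making $V$ equivariant and $y$ invariant. The values on $\Omega$ are unchanged.

*Diagonal entries.* By (F3), w.o.p. $|V_{ii}-v_i|\prec\xi$ for some constants $v_i$. Project the normal vector of $\sigma_i$ onto $D^\perp$, and let $\sigma_i'$ be the reflection with this new normal. Then $G'=G\sigma_i'$ has the same law as $G$. W.o.p. both lie in $\Omega$, and
$$\vartheta\|\hat G\sigma_i-\hat G'\|\lesssim p\sqrt k\Big(\frac{|B_{ii}|}{|\mathcal WB|}+\frac{|D_{ii}|}{|D|}\Big)\prec1$$
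by Lemma 5.1(a),(d). Now (12) gives $|V'_{ii}+V_{ii}|\prec\xi$. Both summands are close to $v_i$, so $|v_i|\prec\xi$. Thus $|V_{ii}|\prec\xi$ for all $i$, w.o.p.

*Off-diagonal entries.* Let $\mathcal C_H$ and $\mathcal C_L$ be the restrictions of $\mathcal W$ to the heavy and the light off-diagonal coordinates. On $\Omega$, the off-diagonal part of $V$ equals
$$Y(G)=\mathcal C_HV(G)+\mathcal C_LG^Ty(G).$$
The right side is defined for all $G$, and it has mean zero by sign symmetry. Its derivative in an independent Gaussian direction $G'$ is
$$\mathcal C_H\,dV[G']+\mathcal C_LG'^Ty+\mathcal C_LG^Tdy[G'].$$

Conditionally on $G$, each term is a centered Gaussian matrix. For a standard Gaussian $R\in\mathbb S$, Lemma 5.1(b) gives $\|\mathbb E(\mathcal C_HR)^2\|,\ \|\mathbb E(\mathcal C_LR)^2\|\prec m/k$. The variance parameters of the three terms in (F3) are therefore bounded, up to powers of $\psi$, by
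$$\xi^2\vartheta^2\,\frac mk,\qquad\frac{\xi^2k}m\,\frac mk,\qquad\frac{\xi^2\vartheta^2}m\sum_{l<m}\|\mathcal C_LG_l\|^2,$$
where $G_l$ is the $l$th row of $G$.

Take $q=\ln^2n$. The $L^q$ norm of $\|\mathcal C_LG_l\|$ is $\prec\sqrt{m/k}$, and $\vartheta^2\le k/m$. Pisier's inequality now gives $(\mathbb E\|Y\|^q)^{1/q}\prec\xi$. By Markov's inequality, $\|Y\|\prec\xi$ w.o.p.

We have shown that $\|V\|\prec\xi$ w.o.p. The required two-point estimate follows from (11), (12) and $|\sigma_iV-V|=2|V_{ii}|$. □

In particular, $\|\Pi I\|\prec\Lambda$. In the range that matters for Theorem 1.2, this bound is attained.

**Proposition 6.3** *In the range of Proposition 5.2(b), w.o.p. $\|\Pi I\|\succ\Lambda\succ n^{\kappa-\eta/2}$.*

**Proof:** We first bound the Frobenius norm from below. By the dual form of (8), there is a vector $v$ with $|\mathcal H(B_H-G^Tv)|\lesssim|B_H|$. The matrix $Y=\mathcal H(B-G^Tv)$ lies in the range of $\Pi$, and $|Y|\lesssim|\mathcal WB|\prec\sqrt k$. By (7), $|v|\prec\sqrt{k/m}$. Hence
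$$|\operatorname{tr}Y-E\bullet B|\le|I_H||Y|+|GE||v|\prec k.$$

Now $E\bullet B=\sum_{h_i\le1}(\rho-\beta h_i)$, and $\beta=2+o(1)$. The sum omits only $o(n)$ indices, and $h_i/\rho\ge1/(2-g_i+o(1))$. The semicircle integral of $1/(2-x)$ equals 1, so $\sum_{h_i\le1}h_i\ge(1-o(1))n\rho$. Thus $E\bullet B\le-n\rho/2$. Since $n\rho\asymp\Lambda k$, and $\Lambda$ exceeds a positive power of $n$,
$$|\Pi I|\ge|\operatorname{tr}Y|/|Y|\succ\Lambda\sqrt k.$$

Write $V=\Pi I=\mathcal H\hat G^T\hat y$. By (9) and (10),
$$|V|^2=\operatorname{tr}V\prec\sqrt k\,|V|+\Lambda\sqrt{km}\,|\hat y|.$$
It follows that $\sqrt m\,|\hat y|\succ\Lambda\sqrt k$.

It remains to show that about $k$ rows of $V$ already carry this much mass. Let $T=\{i:e_i\le\ell/2\}$, so that $\#T\approx k$ and $\#T=o(n)$. The number of coordinates $(i,j)$ with $i\in T$ and $j\notin T$ is $\approx kn\approx m/u$, which exceeds $m$ by a power of $n$. Each has $w_{ij}^2\gtrsim u$. By (F2), the part of $V$ on these coordinates has norm $\succ\sqrt m|y|$.

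For $i\in T$ we have $p_i\asymp1$ and $B_{ii}=-2+o(1)$. Pair $\mathcal W\hat G^T\hat y$ with the normalized identity matrix on $T$. This gives
$$\sqrt m\,|y_0|\prec\Big(\sum_{i\in T}V_{ii}^2\Big)^{1/2}+\sqrt m\,|y|.$$
The rows of $V$ indexed by $T$ therefore have Frobenius norm $\succ\sqrt m|\hat y|\succ\Lambda\sqrt k$. That norm is at most $\sqrt{\#T}\,\|V\|$. □

## 7 The iteration bounds

Call $t\in[t_0,n+1]$ a *grid point* if it is a multiple of $t_0$. There are $O(n^3)$ grid points, so statements that hold w.o.p. at each of them hold w.o.p. at all of them together.

**Proof of Theorem 1.1:** Fix a grid point at which $X_\mu$ is typical. Put $\xi=n^{-\eta/2}$ and $s=n^{-\eta/4}$. Let $\Delta$ be the largest power of $1/2$ with $\Delta\le\xi/\Lambda$. Since $\Lambda\lesssim n$, we have $\Delta\ge t_0$.

We claim that w.o.p. the trial with this $\Delta$ succeeds from *every* strictly feasible pair with $\operatorname{prox}(X,S,\mu)\le1/n$. Put $\delta=1-e^{-\Delta}$ and $j_0=\lceil20/\eta\rceil$.

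*Reference iterates.* For a symmetric $F$, write $V=\Pi F$ and $U=F-V$. Set $\bar F_0=0$. For $j\le j_0$, obtain $\bar F_{j+1}$ by starting at zero and applying $j_0$ times the affine map
$$F\mapsto-\delta I+Q(\bar U_j,\bar V_j,F-\Pi F,\Pi F).\tag{13}$$

All the matrices produced are $\xi$-admissible, by induction. Indeed, by Proposition 6.2 their $V$-parts are $\xi$-tame, so their $U$-parts are $\xi$-admissible. The product of a $\xi$-admissible matrix and a $\xi$-tame one is $\xi^2$-tame. Lemma 3.1, inequality (3) and the orthogonal equivariance of $M$ then show that $Q$ is $\xi^2$-tame.

Only a bounded number of operations is involved. Thus, w.o.p., all these $U$- and $V$-parts have operator norm at most $s/2$. The rest of the argument is deterministic. By (3), the map (13) contracts Frobenius distances by a factor $O(s)$. Hence it moves $\bar F_{j+1}$ by at most $n^{-2}$.

*Actual iterates.* Let $F_j=U_j+V_j$ describe the actual Newton iterates. Lemma 2.1 gives $|F_0|\lesssim1/n$. As long as $\|U_j\|,\|V_j\|\le s$, equation (1) has a unique solution, again by contraction. By (3),
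$$|F_{j+1}-\bar F_{j+1}|\le n^{-2}+Cs\big(|F_j-\bar F_j|+|F_{j+1}-\bar F_{j+1}|\big).$$
Inductively, $|F_j-\bar F_j|\lesssim1/n$ and $\|U_j\|,\|V_j\|\le s$ for all $j\le j_0+1$. All these steps are therefore defined and preserve positive definiteness.

Applying (3) to consecutive steps gives $|F_{j+1}-F_j|\lesssim s|F_j-F_{j-1}|$. Hence $|F_{j_0+1}-F_{j_0}|\le n^{-2}$. Drop the index $j_0$, and let $R=(I+U)(I+V)-(1-\delta)I$. By (1),
$$\mathcal T_{\hat M}R=F-F^++\mathcal T_{\hat M}\big((U-U^+)V+U(V-V^+)\big),$$
which has norm $O(n^{-2})$.

The matrix $(I+U)^{-1}R$ is symmetric, so $R-R^T=UR^T-RU$. Thus the skew part of $R$ has norm at most $s|R|$, and (2) gives $|R|\lesssim n^{-2}$. The Frobenius norm of a symmetric matrix is at most that of any matrix similar to it. Therefore $\operatorname{prox}(X,S,(1-\delta)\mu)\le|R|/(1-\delta)\le1/n$, and the claim is proved.

*Counting.* The initial pair satisfies $\operatorname{prox}(I,I,e^{-t_0})\le1/n$, and the algorithm visits only grid points. So it never fails, and from $t$ it advances by at least $\xi/(2\Lambda)$. By Lemmas 2.2 and 5.1 and Proposition 5.2(a),
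$$\Lambda\lesssim n,\qquad\Lambda\prec\frac{1+n^\kappa\min\{1,\sqrt{ne^{-t}}\}}{\min\{1,|t-t_c|\}}.$$

An interval of length $x$ on which $\Lambda\le\Lambda_0$ contains the starting points of at most $1+2x\Lambda_0/\xi$ accepted trials. Cover $[0,\ln(1/\epsilon)]$ by the interval $|t-t_c|\le1/n$, by $O(\ln n)$ dyadic intervals within distance 1 of $t_c$, and by unit intervals elsewhere. Summing shows that the number of accepted trials is $\prec n^{\eta/2}(n^\kappa+\ln(1/\epsilon))$. Each costs $O(\ln^2n)$ Newton steps, including the abandoned trials before it. □

**Proof of Theorem 1.2:** Consider a predictor step with $\mu$ in the stated range. Let $\bar\mu\ge\mu$ be the nearest parameter belonging to a grid point. Then $\operatorname{prox}(X,S,\bar\mu)\le1/10+o(1)$, so Lemma 2.1 gives $|U|,|V|\le1/8$ in coordinates at $\bar\mu$.

Write $\nu=(1-\delta)\bar\mu$. By Propositions 3.2 and 6.3, the fraction of the gap removed is
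$$\lambda(1-\nu/\mu)\le\lambda\delta\le3/\|\Pi I\|\prec n^{\eta/2-\kappa}.$$
This proves the first assertion.

The stated range lies above $1/n$, and its endpoints have ratio $n^{\eta/2}$. If each step divides the gap by a bounded factor, then some iterate enters the range within a constant factor of its upper end. Correctors leave the gap unchanged. Crossing the rest of the range therefore takes at least $n^{\kappa-\eta}$ predictor steps. □

## 8 Concluding remarks

The exponent has a simple interpretation. Near $\mu=\sqrt m/n$, about $k_*$ eigenvalues of $X_\mu$ separate from the others. Just afterwards, the scaled dual tangent to the central path has Frobenius norm about $\sqrt{m/k_*}$, and about $k_*$ of its rows carry comparable mass. Its operator norm is therefore about $\sqrt m/k_*\asymp n^\kappa$. Every MZ predictor taken near the path inherits this obstruction. Proposition 6.2 shows that the nonlinear terms of a regular direction create no further one, up to an arbitrarily small power of $n$.

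Within the class studied here, the choice among the five regular directions named above does not affect the exponent. In particular, the AHO direction attains it, although it is neither scale-invariant nor defined at every strictly feasible pair.

The Gu and Toh directions are covered by the lower bound, but we have not proved the upper bound for them. The lower bound does not address infeasible methods, unequal primal and dual step lengths, or predictors taken far from the central path. Whether such methods can beat $n^{1/10}$ when $m=n$ is not settled here.

## References

[1] D. Amelunxen and P. Bürgisser, *Probabilistic analysis of the Grassmann condition number*, Found. Comput. Math., 15 (2015).

[2] D. Amelunxen and P. Bürgisser, *Intrinsic volumes of symmetric cones and applications in convex programming*, Math. Program., 149 (2015).

[3] K. M. Anstreicher, J. Ji, F. A. Potra, and Y. Ye, *Probabilistic analysis of an infeasible-interior-point algorithm for linear programming*, Math. Oper. Res., 24 (1999).

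[4] T. Aspelmeier and M. A. Moore, *Generalized Bose-Einstein phase transition in large-m component spin glasses*, Phys. Rev. Lett., 92 (2004).

[5] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.

[6] L. Blum, F. Cucker, M. Shub, and S. Smale, *Complexity and Real Computation*, Springer, 1998.

[7] J.-P. Dedieu, G. Malajovich, and M. Shub, *On the curvature of the central path of linear programming theory*, Found. Comput. Math., 5 (2005).

[8] J. Dunagan, D. A. Spielman, and S.-H. Teng, *Smoothed analysis of interior-point algorithms: condition number*, arXiv:cs/0302011.

[9] L. Erdős, H.-T. Yau, and J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, Adv. Math., 229 (2012).

[10] M. B. Hastings, *Ground state and spin glass phase of the large N infinite range spin glass via supersymmetry*, J. Stat. Phys., 99 (2000).

[11] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math., 34 (1970).

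[12] S. Mizuno, M. J. Todd, and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res., 18 (1993).

[13] R. D. C. Monteiro, *Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions*, SIAM J. Optim., 8 (1998).

[14] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, in Lecture Notes in Math. 1206, Springer, 1986.

[15] Z. Song and R. Zhang, *A matrix Lee-Sidford barrier and faster semidefinite programming*, arXiv:2611.30757.

[16] M. J. Todd, *Probabilistic models for linear programming*, Math. Oper. Res., 16 (1991).

[17] M. J. Todd, *A study of search directions in primal-dual interior-point methods for semidefinite programming*, Optim. Methods Softw., 11 (1999).

[18] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

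[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] *Optimal rank and stability of random semidefinite programs*, preprint, arXiv:2612.48601.
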